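\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,a4wide}
\numberwithin{equation}{section}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Autonomy and controllability of spatially invariant systems]
{A short proof of the autonomy criterion for spatially invariant systems,
and a correction of the controllability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

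\keywords{behaviours, spatially periodic distributions, autonomy,
controllability, small divisors}
\subjclass[2020]{Primary 35E20; Secondary 93B05, 93C20}

\begin{abstract}
Sasane stated rank criteria for the autonomy and for the controllability of the
set of spatially periodic distributional solutions of a linear system of partial
differential equations with constant coefficients. We give a short elementary
proof of the autonomy criterion in full generality. The controllability criterion
is false as stated: its rank condition is necessary, but it is not sufficient in
any space dimension $d\geq 2$. We prove that it is sufficient when $d=1$, when
the system has algebraic coefficients once the periods are normalized to $2\pi$,
and, for each given system, for almost all periods. We also give a quantitative
form of the condition which is always necessary and sufficient.
\end{abstract}

\maketitle

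\section{Introduction}

A polynomial matrix $M\in(\mC[\xi_1,\dots,\xi_d,\tau])^{m\times n}$ determines
the system of equations
\begin{equation}\label{eq_system}
M(\partial)w:=M\left(\frac{\partial}{\partial x_1},\cdots,
\frac{\partial}{\partial x_d},\frac{\partial}{\partial t}\right)w=0
\end{equation}
in $\mR^{d+1}$. Fix a basis $\mA=\{a_1,\dots,a_d\}$ of $\mR^d$, and let
$\calD'_{\mA}(\mR^{d+1})$ be the space of distributions that are invariant under
translation by each $(a_j,0)$. In the language of Willems \cite{PolWil}, the set
$$
\fB:=\{w\in(\calD'_{\mA}(\mR^{d+1}))^n: M(\partial)w=0\}
$$
is the \emph{behaviour} of \eqref{eq_system} in this space. Let $A$ be the matrix
with rows $a_1^\top,\dots,a_d^\top$, and put
$$
\Lambda:=A^{-1}\mZ^d,\qquad e_v(x):=e^{2\pi i v\cdot x},\qquad
M_v(\tau):=M(2\pi i v,\tau).
$$

The two main theorems of Sasane \cite{Sas} describe the autonomy and the
controllability of $\fB$ by the ranks of the matrices $M_v(z)$, for $v\in\Lambda$
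and $z\in\mC$. We give a simpler proof of the first, at full strength
(Theorem~\ref{thm_aut}). The second cannot be proved at full strength, because it
is false. Theorem~\ref{thm_rank} gives a counterexample and proves the statement
under additional hypotheses, and Theorem~\ref{thm_exact} replaces it in general.

\subsection{Autonomy}

\begin{definition}
The behaviour $\fB$ is \emph{autonomous} if it has no nonzero element that
vanishes for $t<0$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1.3]{Sas}}]\label{thm_aut}
For every $M$ and every $\mA$, the following are equivalent:
\begin{enumerate}
\item $\fB$ is autonomous.
\item $\max_{z\in\mC}\rank M_v(z)=n$ for every $v\in\Lambda$.
\end{enumerate}
\end{theorem}

The proof in \cite{Sas} uses the Schwartz kernel theorem, a partial Fourier
transform for vector-valued distributions, and the structure of the Fourier
transform of a periodic distribution. In both directions it then quotes the
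corresponding theorem for systems of ordinary differential equations
\cite[\S3.2]{PolWil}. (The scalar case is revisited in \cite[\S6]{Sas3}.)

We keep from \cite{Sas} the idea of treating one frequency at a time, but need
none of these tools. Our proof uses mollification, the classical elimination by
the adjugate matrix, and two uniqueness statements: for the Fourier coefficients
of a smooth function, and for the initial value problem of a scalar ordinary
differential equation. It is contained in Section~\ref{sec_aut}, which can be
read at this point.

\subsection{Fourier coefficients in $\calD'_{\mA}(\mR^{d+1})$}

In \cite{Sas}, periodicity is required only on test functions of the form
$\psi(x)\varphi(t)$. These span a dense subspace, so the space defined there is
the same as ours.

The following standard facts are needed only for controllability. Identify
$\calD'_{\mA}(\mR^{d+1})$ with $\calD'(\mT\times\mR)$, where the torus
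$\mT:=\mR^d/(\mZ a_1+\dots+\mZ a_d)$ is given measure one
(cf.\ \cite[\S7.2]{Hor}). A distribution $w$ is determined by its Fourier
coefficients $\widehat w_v\in\calD'(\mR)$, defined by
$\langle\widehat w_v,\varphi\rangle:=\langle w,e_{-v}\otimes\varphi\rangle$ for
$v\in\Lambda$. The system \eqref{eq_system} says that $M_v(d/dt)\widehat w_v=0$
for all $v$. Since $w$ has finite order on compact sets, for each compact
interval $J$ there are $C,N$ such that
\begin{equation}\label{eq_growth}
|\langle\widehat w_v,\varphi\rangle|\leq C(1+|v|)^N\|\varphi\|_{C^N}
\qquad(v\in\Lambda,\ \operatorname{supp}\varphi\subset J).
\end{equation}

Call a family $f=(f_v)_{v\in\Lambda}$ of entire scalar or matrix functions
\emph{moderate} if, for some integer $N$ and all $v,z$,
\begin{equation}\label{eq_moderate}
|f_v(z)|\leq\omega(v,z)^N,\qquad\text{where }\
\omega(v,z):=(2+|v|+|z|)\,e^{|\re z|}.
\end{equation}
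As $\omega\geq2$, constant factors can be absorbed into the exponent. By the
Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Hor}, the bound
\eqref{eq_moderate} implies that $f_v(z)=\langle\mu_v,e^{-zt}\rangle$ for a
distribution $\mu_v$ supported in $[-N,N]$. Fourier inversion on the imaginary
axis shows that the $\mu_v$ obey a bound of the form \eqref{eq_growth}. Hence
$\sum_v e_v\otimes\mu_v$ converges to a distribution supported in
$\mT\times[-N,N]$. We write $f(\partial)$ for convolution with it. This operator
replaces $\widehat w_v$ by $\mu_v*\widehat w_v$, and it enlarges supports by at
most $N$ in each direction of time.

\subsection{Controllability}

\begin{definition}
An element $w\in\fB$ \emph{patches} $w_1$ with $w_2$ if $w=w_1$ for $t<0$ and
$w=w_2$ for $t>T$, for some $T\geq0$. The behaviour $\fB$ is \emph{controllable}
if such a $w$ exists for all $w_1,w_2\in\fB$.
\end{definition}

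According to \cite[Theorem~1.6]{Sas}, controllability is equivalent to the
constant rank condition
\begin{equation}\tag{CR}\label{CR}
\text{for each $v\in\Lambda$, the rank of $M_v(z)$ does not depend on $z\in\mC$.}
\end{equation}
The argument for sufficiency, which reappears in \cite[Theorem~1.3]{Sas2},
multiplies $w_1$ and $w_2$ by cut-off functions of $t$ and treats the sum as a
solution. But such multiplications do not commute with $\partial/\partial t$, and
the argument never uses \eqref{CR}.

\begin{theorem}\label{thm_rank}\leavevmode
\begin{enumerate}
\item If $\fB$ is controllable, then \eqref{CR} holds.
\item Conversely, \eqref{CR} implies that $\fB$ is controllable in each of the
following cases:
\begin{enumerate}
\item $d=1$;
\item the entries of $M(2\pi iA^{-1}\xi,\tau)$ have algebraic coefficients;
\item $A$ lies outside a certain Lebesgue null set, which depends only on $M$.
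\end{enumerate}
\item For every $d\geq2$ and every $\mA$, there is a $1\times2$ matrix $M$ that
satisfies \eqref{CR} and whose behaviour is not controllable.
\end{enumerate}
\end{theorem}

The obstruction in (3) comes from Liouville numbers, whose effect on equations on
a torus is well known \cite{GreWal}. They are used to disprove divisibility in
\cite[Theorem~2.1]{NapPutSha} and \cite[Example~1.1]{SasWag}, and our
counterexample is adapted from the latter.

Write $K_v(z):=\ker M_v(z)\subset\mC^n$. What \eqref{CR} lacks is uniformity in $v$.

\begin{theorem}\label{thm_exact}
For every $M$ and every $\mA$, the following are equivalent:
\begin{enumerate}
\item $\fB$ is controllable.
\item There is an integer $N\geq0$ such that for all $v\in\Lambda$, all
$\lambda,z\in\mC$ and all unit vectors $c\in K_v(\lambda)$,
\begin{equation}\label{eq_lip}
\dist(c,K_v(z))\leq\omega(v,\lambda)^N\,|z-\lambda|.
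\end{equation}
\end{enumerate}
If $N$ is allowed to depend on $v$, then \textup{(2)} becomes equivalent to
\eqref{CR}.
\end{theorem}

\section{Proof of Theorem~\ref{thm_aut}}\label{sec_aut}

Condition (2) says that each $M_v$ has an $n\times n$ minor which is a nonzero
polynomial or, equivalently, that its columns are independent over $\mC(\tau)$.
A relation between the columns produces a solution concentrated at $t=0$. A
nonzero minor produces a scalar equation for the Fourier coefficient at $v$.

\begin{proof}[Proof of Theorem~\ref{thm_aut}]
{\bf (1) $\Rightarrow$ (2)}: Suppose that the columns of some $M_v$ are dependent
over $\mC(\tau)$. Clearing denominators gives a nonzero $q\in(\mC[\tau])^n$ with
$M_vq=0$. Then $e_v\otimes q(d/dt)\delta$ belongs to $\fB$ and vanishes for
$t<0$. It is nonzero, because the derivatives of the Dirac measure $\delta$ are
linearly independent.

\medskip\noindent
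{\bf (2) $\Rightarrow$ (1)}: Let $w\in\fB$ vanish for $t<0$, and let
$\rho\in\calD(\mR^{d+1})$. Then $w*\rho$ is a smooth element of $\fB$ that
vanishes for $t$ near $-\infty$. For $v\in\Lambda$, let
$$
u(t):=\int(w*\rho)(x,t)\,e_{-v}(x)\,dx,
$$
the integral being taken over a period cell. Integration by parts gives
$M_v(d/dt)u=0$. Choose an $n\times n$ submatrix $S$ of $M_v$ with
$p:=\det S\neq0$. Then
$$
p(d/dt)\,u=(\adj S)(d/dt)\,S(d/dt)\,u=0.
$$
So each component of $u$ solves a nontrivial scalar equation with constant
coefficients and vanishes near $-\infty$. Hence $u=0$. All the Fourier
coefficients of $(w*\rho)(\cdot,t)$ thus vanish, and so $w*\rho=0$. Since $\rho$
was arbitrary, $w=0$.
\end{proof}

\begin{example}
Autonomy can depend on the periods. Let $d=1$, $\mA=\{a\}$ and
$M=(1+\xi^2)\tau$. Then $M_v=(1-4\pi^2v^2)\tau$ for $v\in a^{-1}\mZ$, so $\fB$ is
autonomous exactly when $a\notin2\pi\mZ$. \hfill$\Diamond$
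\end{example}

\section{Proof of Theorem~\ref{thm_rank}}

To repair the cut-off argument, we project its result back onto $\fB$. This is
the usual way of patching by means of an image representation \cite{PilSha}. The
projection comes from a generalized inverse of $M_v$. The existence of such
inverses, and their construction from minors, are known \cite{Son,Bha}; we
include a proof, since we need a bound on the degree. Let $D$ be $n$ times the
largest degree in $\tau$ of an entry of $M$ (and $D=0$ if $M=0$).

\begin{lemma}\label{lem_inverse}
If \eqref{CR} holds, then for each $v\in\Lambda$ there is a
$G_v\in(\mC[\tau])^{n\times m}$ of degree at most $2D$ such that $M_vG_vM_v=M_v$.
\end{lemma}

\begin{proof}
Let $r$ be the rank of $M_v$. If $r=0$, take $G_v=0$. Otherwise, list the
$r\times r$ submatrices $S_j=E_jM_vF_j$ for which $p_j:=\det S_j$ is not the zero
polynomial. Here the constant matrices $E_j$ and $F_j$ select rows and columns.
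At a point where $p_j\neq0$, the selected columns span the range of $M_v$, so
$M_v=M_vF_jX$ for some $X$. Multiplying by $E_j$ gives $X=S_j^{-1}E_jM_v$.
Therefore, as polynomials,
$$
M_vF_j(\adj S_j)E_jM_v=p_jM_v.
$$
By \eqref{CR} the $p_j$ have no common zero, so $\sum_jf_jp_j=1$ for some
polynomials $f_j$. After reducing $f_2,f_3,\dots$ modulo $p_1$ and adjusting
$f_1$, we have $\deg f_j\leq D$ for all $j$. Take
$G_v:=\sum_jf_jF_j(\adj S_j)E_j$.
\end{proof}

\begin{lemma}\label{lem_patch}
Suppose that \eqref{CR} holds, and that there is a moderate family $P$ such that,
for each $v$ and all but finitely many $z$, the matrix $P_v(z)$ is a projection
onto $K_v(z)$. Then $\fB$ is controllable.
\end{lemma}

\begin{proof}
Since $M_vP_v=0$, the operator $P(\partial)$ takes its values in $\fB$. Since
$I-G_vM_v$ maps into $K_v$, we have $I-P_v=(I-P_v)G_vM_v$. Applied to one Fourier
coefficient at a time, this shows that $P(\partial)$ fixes every element of
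$\fB$. Let $N$ be an exponent for $P$ in \eqref{eq_moderate}, and let
$\theta\in C^\infty(\mR)$ equal $1$ for $t\leq N$ and $0$ for $t\geq N+1$. For
$w_1,w_2\in\fB$, put
$$
w:=P(\partial)\big(\theta w_1+(1-\theta)w_2\big)\in\fB.
$$
Then $w-w_1=P(\partial)((1-\theta)(w_2-w_1))$ vanishes for $t<0$, and
$w-w_2=P(\partial)(\theta(w_1-w_2))$ vanishes for $t>2N+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_rank}]
{\bf (1)}: Let $c\in K_v(\lambda)$, and let $w$ patch $e_v\otimes e^{\lambda t}c$
with $0$. The distribution $g:=(\lambda-d/dt)\widehat w_v$ is supported in
$[0,T]$ and solves $M_v(d/dt)g=0$. Take $\chi\in\calD(\mR)$ equal to $1$ near
$[0,T]$. The entire function
\begin{equation}\label{eq_H}
H(z):=\langle g,e^{-zt}\rangle
=\big\langle\widehat w_v,(\chi'+(\lambda-z)\chi)e^{-zt}\big\rangle
\end{equation}
satisfies $H(z)\in K_v(z)$ for all $z$, and
$H(\lambda)=c\int_{-\infty}^0\chi'=c$. Letting $c$ run through a basis of
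$K_v(\lambda)$, we get $\dim K_v(z)\geq\dim K_v(\lambda)$ for $z$ near $\lambda$.
The reverse inequality holds because a nonzero minor stays nonzero nearby. So the
rank of $M_v$ is locally constant on $\mC$, and hence constant.

\medskip\noindent
{\bf (2)}: It is enough to choose the $G_v$ of Lemma~\ref{lem_inverse} with
coefficients of polynomial growth in $v$, for then Lemma~\ref{lem_patch} applies
to $P_v:=I-G_vM_v$.

The equation $M_vGM_v=M_v$ with $\deg G\leq2D$ is a linear system $B(v)y=b(v)$
for the vector $y$ of coefficients of $G$. The entries of $B$ and $b$ are
polynomials in $v$ determined by $M$. By Lemma~\ref{lem_inverse}, the system is
solvable for each $v\in\Lambda$. If $B(v)=0$, take $y=0$. Otherwise apply
Cramer's rule to a largest nonsingular submatrix of $B(v)$, and set the other
unknowns equal to zero. The numerators grow polynomially, and the denominator is
one of the finitely many minors of $B$. So it suffices to find, for each
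nonconstant minor $\Delta$ of $B$, constants $C,N$ such that
\begin{equation}\label{eq_dioph}
|\Delta(v)|^{-1}\leq C(1+|v|)^N
\quad\text{whenever $v\in\Lambda$ and $\Delta(v)\neq0$.}
\end{equation}
Write $s:=\deg\Delta$ and $v=A^{-1}k$ with $k\in\mZ^d$.

In case (a), $|\Delta(v)|\to\infty$ as $|v|\to\infty$, which gives
\eqref{eq_dioph}.

In case (b), some positive integer multiple of $\Delta(A^{-1}k)$ is a polynomial
in $k$ whose coefficients are integers of a number field. The product of the
conjugates of a nonzero value is a nonzero rational integer, and each conjugate
is $O((1+|k|)^s)$. This gives \eqref{eq_dioph}.

For (c), choose a unit vector $\eta\in\mR^d$ at which the top degree part of
$\Delta$ has a value $\gamma\neq0$. Let $k\neq0$, and consider $\Delta(Yk)$ as a
function of the real $d\times d$ matrix $Y$. On a line
$Y=Y_0+\sigma\eta k^\top/|k|$, it is a polynomial in $\sigma$ of degree $s$ with
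leading coefficient $\gamma|k|^s$. Its modulus is therefore at least
$|\gamma||k|^{-ds}$, unless $\sigma$ is within $|k|^{-d-1}$ of a root. By
Fubini's theorem, the $Y$ in a fixed ball with
$|\Delta(Yk)|<|\gamma||k|^{-ds}$ form a set of measure $O(|k|^{-d-1})$. This is
summable over $k$, so the Borel--Cantelli lemma gives \eqref{eq_dioph} for almost
every $Y=A^{-1}$, and hence for almost every $A$.

\medskip\noindent
{\bf (3)}: Let $\alpha:=\sum_{l\geq1}2^{-l!}$, and let
$M:=[\,\tau\;\;\ell(\xi)\,]$, where $\ell$ is the polynomial of degree one with
$$
\ell(2\pi iv)=2k_1+1-\alpha k_2,\qquad k=Av.
$$
As $\alpha$ is irrational, this is nonzero for all $k\in\mZ^d$. So
$\rank M_v(z)=1$ for all $v\in\Lambda$ and $z\in\mC$, and \eqref{CR} holds.

Let $\delta_{\mT}$ be the Dirac measure on $\mT$, whose Fourier coefficients all
equal $1$. Then $(\delta_{\mT}\otimes1,0)\in\fB$. Suppose that $(y,u)$ patches it
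with $0$, and take $\chi$ as in (1). Testing the equation
$(d/dt)\widehat y_v+\ell(2\pi iv)\widehat u_v=0$ against $\chi$ gives
$$
\ell(2\pi iv)\,\langle\widehat u_v,\chi\rangle=\langle\widehat y_v,\chi'\rangle=1.
$$
By \eqref{eq_growth}, it follows that
$|2k_1+1-\alpha k_2|^{-1}\leq C(1+|k|)^N$ on $\mZ^d$. Now take $k_2=2^{j!}$, let
$2k_1+1$ be the odd integer $\sum_{l\leq j}2^{j!-l!}$, and let any other entries
of $k$ be zero. Then $|k|\leq2k_2$ and $|2k_1+1-\alpha k_2|\leq2k_2^{-j}$. This is
a contradiction for large $j$.
\end{proof}

\section{Proof of Theorem~\ref{thm_exact}}

For necessity, we estimate the function \eqref{eq_H} at infinitely many
frequencies at once. For sufficiency, we glue local projections together by a
B\'ezout identity. Such identities for entire functions of restricted growth are
the subject of \cite{Hor2}, and they are linked to behavioural controllability in
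\cite{YamWil}. The one needed here can be written down explicitly.

\begin{proof}[Proof of Theorem~\ref{thm_exact}]
We begin with the last assertion. If \eqref{eq_lip} holds at $v$, then for $z$
near $\lambda$ no unit vector of $K_v(\lambda)$ is orthogonal to $K_v(z)$. So
$\dim K_v(z)\geq\dim K_v(\lambda)$, and the rank is constant as before.
Conversely, assume \eqref{CR}. For $c\in K_v(\lambda)$,
Lemma~\ref{lem_inverse} gives
$$
c-G_v(z)\big(M_v(z)-M_v(\lambda)\big)c\in K_v(z).
$$
This proves \eqref{eq_lip} for $|z-\lambda|\leq1$, with $N$ depending on $v$. For
$|z-\lambda|\geq1$ the inequality is trivial.

\medskip\noindent
{\bf (1) $\Rightarrow$ (2)}: By Theorem~\ref{thm_rank}(1) and the above, each $v$
admits an exponent. Suppose that no exponent serves for all $v$. Then there are
distinct $v_j\in\Lambda$, points $\lambda_j,z_j$ and unit vectors
$c_j\in K_{v_j}(\lambda_j)$ such that, with
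$\omega_j:=\omega(v_j,\lambda_j)\geq2$,
$$
\dist(c_j,K_{v_j}(z_j))>\omega_j^{2j}|z_j-\lambda_j|\qquad(j\geq1).
$$
In particular $0<|z_j-\lambda_j|<1$. Let
$w_1:=\sum_j\omega_j^{-j}e_{v_j}\otimes e^{\lambda_jt}c_j$. On a compact set, any
fixed derivative of the $j$th term is $O(\omega_j^{C-j})$ for some $C$, so $w_1$
is a smooth element of $\fB$.

Let $w$ patch $w_1$ with $0$, and define $H_j$ by \eqref{eq_H} with $v=v_j$ and
$\lambda=\lambda_j$. Then $H_j(z)\in K_{v_j}(z)$ and
$H_j(\lambda_j)=\omega_j^{-j}c_j$. By \eqref{eq_growth}, there is an $N$
independent of $j$ such that $|H_j(z)|\leq\omega_j^N$ for $|z-\lambda_j|\leq1$.
The Schwarz lemma now yields
$$
\omega_j^{j}|z_j-\lambda_j|<|H_j(z_j)-H_j(\lambda_j)|
\leq2\omega_j^N|z_j-\lambda_j|,
$$
which is impossible for $j\geq N+1$.

\medskip\noindent
{\bf (2) $\Rightarrow$ (1)}: We know that \eqref{CR} holds, so it remains to
construct the family $P$ of Lemma~\ref{lem_patch}. Fix $v$, and write $K(z)$ and
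$\omega(z)$ for $K_v(z)$ and $\omega(v,z)$. No constant or exponent below depends
on $v$ or $\lambda$. Let $r$ be the rank of $M_v$. If $r=0$, take $P_v=I$; so
assume $r\geq1$.

\smallskip
\emph{Step 1: a projection that is bounded near $\lambda$.} Given
$\lambda\in\mC$, let $S$ consist of $r$ rows of $M_v$ that are independent at
$\lambda$. For all but finitely many $z$, the rational matrix
$$
E_\lambda(z):=I-S(\lambda)^*\big(S(z)S(\lambda)^*\big)^{-1}S(z)
$$
is the projection onto $K(z)$ along $K(\lambda)^\perp$. Write
$E_\lambda=L_\lambda/q_\lambda$ in lowest terms, with $q_\lambda(\lambda)=1$. The
polynomial matrix $L_\lambda$ and the polynomial $q_\lambda$ have degree at most $D$.

Let $U$ be the disc $|z-\lambda|\leq\varepsilon:=\frac12\omega(\lambda)^{-N}$.
For $z\in U$, \eqref{eq_lip} shows that the orthogonal projection from
$K(\lambda)$ to $K(z)$ shrinks lengths by a factor of at most $2$. It is onto,
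since the dimensions agree. Thus, for $x\in\mC^n$ and nonexceptional $z\in U$, the
vector $y=E_\lambda(z)x$ is the image of some $c\in K(\lambda)$ with
$|c|\leq2|y|$. As $x-y\perp K(\lambda)$,
$$
|y|^2=c^*y=c^*x\leq2|y||x|.
$$
So $E_\lambda$ has operator norm at most $2$ on $U$, and $q_\lambda$ has no zero
there. Factoring $q_\lambda$, we obtain $|q_\lambda|\leq2^D$ on $U$, and hence
$|L_\lambda|\leq2^{D+1}$ on $U$. By Cauchy's estimates, there is a positive
integer $l$ such that
\begin{equation}\label{eq_local}
|q_\lambda(z)|+|L_\lambda(z)|\leq C(1+|z-\lambda|/\varepsilon)^D
\leq\omega(\lambda)^l\omega(z)^l\qquad(z\in\mC).
\end{equation}

\smallskip
\emph{Step 2: making the bound independent of $\lambda$.} Choose $\sigma=\pm1$
with $\sigma\re\lambda=|\re\lambda|$, and put
$$
h_\lambda(z):=\left(\frac{1+\overline\lambda z}{1+|\lambda|^2}\,
e^{\sigma(z-\lambda)}\right)^{l}.
$$
Then $h_\lambda(\lambda)=1$. The fraction has modulus at most
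$2(1+|z|)/(1+|\lambda|)$, while
$\omega(\lambda)\leq(2+|v|)(1+|\lambda|)e^{|\re\lambda|}$. Therefore
$|h_\lambda(z)|\,\omega(\lambda)^l\leq\omega(z)^{3l}$. By \eqref{eq_local}, both
$h_\lambda q_\lambda$ and $h_\lambda L_\lambda$ are bounded by $\omega(z)^{4l}$.

\smallskip
\emph{Step 3: gluing.} Write $q_0(z)=\prod_{j=1}^s(1-z/\lambda_j)$, where
$0\leq s\leq D$, and let $g_j:=h_{\lambda_j}q_{\lambda_j}$. Define
$$
P_v:=E_0\prod_{j=1}^s(1-g_j)+\sum_{j=1}^sE_{\lambda_j}\,g_j\prod_{i<j}(1-g_i).
$$
The scalar coefficients add up to $1$, by telescoping. So $P_v(z)$ is a
projection onto $K(z)$ for all but finitely many $z$.

It remains to see that each term is entire and bounded by a fixed power of
$\omega(z)$. For the terms of the sum this follows from Step~2, because
$E_{\lambda_j}g_j=h_{\lambda_j}L_{\lambda_j}$. The first term is the product of
$L_0$, which is bounded by $\omega(z)^{2l}$, and the $s$ functions
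$$
\frac{1-g_j(z)}{1-z/\lambda_j}=1-g_j(z)-z\,\frac{1-g_j(z)}{z-\lambda_j}.
$$
The last quotient is entire, since $g_j(\lambda_j)=1$. Its modulus is at most
$\max_{|\zeta-z|\leq2}|1-g_j(\zeta)|$: this is clear if $|z-\lambda_j|\geq1$, and
otherwise it follows from the maximum principle on the unit disc about
$\lambda_j$. Finally, $\omega(\zeta)\leq2e^2\omega(z)$ for $|\zeta-z|\leq2$.
Hence $P$ is moderate, and Lemma~\ref{lem_patch} applies.
\end{proof}

\begin{remark}
The proof shows that if $\fB$ is controllable, then a single time $T$ serves for
all pairs $w_1,w_2$. Under the hypotheses of Theorem~\ref{thm_rank}(2), the $P_v$
are polynomials, so $P(\partial)$ does not enlarge supports in time and every
$T>0$ will do. We have not determined the infimum of the admissible times in
general.
\end{remark}

\end{document}
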